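# The cost of unknown margins in copula density estimation based on censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of a bivariate copula density when the first variable is right censored and the censoring time may depend on the second. Censoring is conditionally independent of the first variable given the second, and the conditional probability of escaping it is bounded away from zero. The margins are continuous and unknown, and no smoothness is required of them or of the censoring law. For copula densities that are $s$-Hölder on the closed square and bounded away from zero, we show that the minimax mean integrated squared error (MISE) has the exact order
$$n^{-s/(s+1)}+(n\log n)^{-2s^2}.$$
The second term disappears if the margin of the censored variable is known. Hence unknown margins leave the rate unchanged when $s\ge(\sqrt3-1)/2$ and cost a power of $n$ otherwise. The upper bound is attained by an estimator that uses only ranks and censoring indicators.

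**Keywords:** Censoring; Copula density; Laguerre polynomials; Minimax rate; Nearest neighbours; Ranks

## 1 Introduction

A copula describes a pair $(T_1,T_2)$ after each variable has been transformed by its own distribution function. These functions are unknown, so copula estimators work with ranks. For complete data, Genest, Masiello and Tribouley [8] and Autin, Le Pennec and Tribouley [4] showed that wavelet estimators of the copula density keep their rates under this substitution. Gribkova and Lopez [11] estimated copulas from censored data by reweighting the uncensored observations. Ghanbari, Yarmohammadi, Hosseinioun and Shirazi [9] combined the two approaches when only $T_1$ is censored. Their main conclusion is that the error due to ranks is still negligible and that the rate $n^{-s/(s+1)}$ is retained.

The weights in [9] do not involve $T_2$. In practice, the censoring time may well be related to this variable. For instance, policy limits may be related to the expenses in the loss and expense data analysed in [9]. The usual assumption is then that censoring is independent of $T_1$ given $T_2$. Joint distributions have been estimated in this model by smoothing conditional Kaplan–Meier estimators [2, 5], under smoothness conditions that involve the censoring law.

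In this paper we ask whether ranks remain free of cost when the censoring may depend on $T_2$ in an arbitrary way. For Hölder copula densities bounded away from zero, and inverse censoring probabilities that are bounded, the answer changes at the smoothness
$$s_0=(\sqrt3-1)/2\approx0.366 .$$
From $s_0$ on, the complete-data rate is attainable with no smoothness of the censoring law. Below $s_0$, every estimator loses a power of $n$, although the complete-data rate would be attainable if the margin of $T_1$ were known. To our knowledge, no earlier result shows unknown margins changing the minimax exponent for a copula density.

The reason is as follows. To estimate the margin of $T_1$, one must replace censored lifetimes by those of individuals with nearby values of $T_2$. These neighbours lie at distance about $1/n$, which for $s<1/2$ leaves an error of about $n^{-s}$. The error displaces the horizontal axis of the copula, and it changes an $s$-Hölder function by about $n^{-s^2}$. A suitable extrapolation improves $n$ to $n\log n$, and nothing does better.

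Several tools come from earlier work. Replacing missing values by those of neighbours is the principle of matching [1] and of the redistribution algorithm in [13]. Gaining a factor $\log n$ through alternating weights is an idea from the unseen species problem [10, 14]. Hiding a perturbation behind a rough observation probability goes back to [15]; see [3] for recent results on rough designs. Our lower bound uses the moment matching method of [18], in a form close to that of Zeng, Balakrishnan, Han and Kennedy [19] for treatment effects with a discrete covariate. The new elements are the Laguerre-weighted hazard estimator, the exact rate for the censored margin, and the two-sided transfer of this rate to the copula density.

Section 2 describes the model and the estimators. Section 3 states the results, Section 4 illustrates them numerically, and Section 5 concludes. The proofs are in the Appendix.

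## 2 Preliminary notations

### 2.1 Copula function and censoring

Let $(T_1,T_2)$ have continuous margins $F_1,F_2$ and copula density $c$, and let $C_1$ be a censoring time. We observe $n$ independent copies of
$$(Y,\delta,T_2),\qquad Y=\min(T_1,C_1),\quad \delta=I(T_1\le C_1).$$
Fix $s,M>0$ and $b,\kappa\in(0,1)$. Put $r=\lceil s\rceil$, $\sigma=\min(s,1)$ and $L=1+M$. The Hölder norm $\|f\|_s$ on $[0,1]^2$ is the largest supremum norm of a derivative of order less than $r$, plus the largest $(s-r+1)$-Hölder constant of a derivative of order $r-1$.

**Assumption 1.** The variables $C_1$ and $T_1$ are independent given $T_2$, and $\bar G(t\mid z)=P(C_1\ge t\mid T_2=z)\ge\kappa$ whenever $F_1(t)<1$.

**Assumption 2.** The copula density satisfies $c\ge b$ and $\|c-1\|_s\le M$.

Let $\mathcal P_s$ be the set of laws that satisfy both assumptions. The minimax risk is
$$\mathcal R_n=\inf_{\hat c}\sup_{\mathcal P_s}E\int_0^1\!\!\int_0^1\{\hat c(u,v)-c(u,v)\}^2\,du\,dv .$$
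The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $(s,M,b,\kappa)$, and $A$ denotes such a constant. All bounds are for large $n$.

### 2.2 Laguerre weights

For $J\ge1$, let
$$P_J(z)=\sum_{i=0}^{J-1}\binom{J+1}{i+2}\frac{(-z)^i}{i!}$$
be the Laguerre polynomial $L^{(2)}_{J-1}$. Define a probability density $\varphi_J$ on $(0,\infty)$ and weights $w_l$ by
$$\varphi_J(z)=\frac{6\,e^{-z}P_J(z)^2}{J(J+1)(2J+1)}=\sum_{l=0}^{2J-2}w_l\,\frac{e^{-z}z^l}{l!}.\tag{1}$$
Set $w_l=0$ for $l>2J-2$ and $\omega=\sum_l|w_l|$. For $J=1$ the only nonzero weight is $w_0=1$.

Split the sample into parts I, II and III, each of size $n_0=\lfloor n/3\rfloor$. For an integer $m$, let $K=\lfloor(n_0+1)/(m+1)\rfloor$, and sort $K(m+1)-1$ values of $T_2$ from part II. Every $(m+1)$th value is a *boundary*. The boundaries divide the line into strata $B_1,\dots,B_K$. The other $m$ values in $B_k$ form its set $\mathcal A_k$ of *anchors*.

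Draw an independent Poisson variable $N$ with mean $\nu=n_0/2$, and keep the first $N$ observations of part III. From these define
$$\hat\Lambda_k(t)=\frac1m\sum_{a\in\mathcal A_k}\sum_{i\le N}\delta_i\,I(Y_i\le t,\ T_{2i}\in B_k,\ T_{2i}>a)\,w_{N_{ai}},\tag{2}$$
where $N_{ai}=\#\{l\le N:Y_l\ge Y_i,\ a<T_{2l}<T_{2i}\}$. Thus each anchor records the deaths among its nearest right-hand neighbours still at risk, with weights $w_0,w_1,\dots$

If $N>n_0$, or if part I has too few uncensored observations for the definitions below, the estimators are set to zero. These events have exponentially small probability.

### 2.3 The estimators

*The margin.* For $s<1/2$, take
$$\eta=(1-2s)/4,\qquad m=\lceil n^{1/2-\eta}\rceil,\qquad J=\lceil s\eta\log n/5\rceil .$$
Let $\hat x(t)$ be the fraction of part I with $Y\ge t$. Put
$$\xi_k(t)=\min\{e^{-\hat\Lambda_k(t)},\,6L\hat x(t)/\kappa\},\qquad \tilde F(t)=1-\frac1K\sum_{k=1}^K\xi_k(t).\tag{3}$$
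The estimator $\hat F(t)$ is the maximum of $0$ and the values $\tilde F(Y_i)$ over the uncensored $Y_i\le t$ in part I.

*The copula density.* For any $s>0$, take $J=1$, $m=\lceil\sqrt n\rceil$, $q=\lceil n^{1/(2s+2)}\rceil$ and $h=1/q$. Let $t_1,\dots,t_{q-1}$ be the empirical $j/q$-quantiles of the uncensored values in part I, and let $t_0=-\infty$.

Let $\gamma_k(v)$ be local polynomial weights on the grid $k/K$ [17, Sect. 1.6]. They vanish unless $|k/K-v|\le h$, satisfy $|\gamma_k(v)|\lesssim1/(Kh)$, and reproduce polynomials of degree less than $r$ at $v$. Put $\hat\Lambda(t\mid v)=\sum_k\gamma_k(v)\hat\Lambda_k(t)$. Let $\hat p_j(v)$ be the projection of
$$e^{-\hat\Lambda(t_{j-1}\mid v)}-e^{-\hat\Lambda(t_j\mid v)}\tag{4}$$
onto $[b\kappa h/2,\,2Lh/\kappa]$, and let $\hat p_j=\int_0^1\hat p_j(v)\,dv$.

For $r\le j<q$, place consecutive intervals of lengths $\hat p_{j-r+1},\dots,\hat p_j$ on the line, the last ending at $0$. Let $\hat Q_{j,v}$ be the unique polynomial of degree less than $r$ whose integrals over these intervals are $\hat p_{j-r+1}(v),\dots,\hat p_j(v)$.

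Finally, let $F^*$ be any $[0,1]$-valued estimator of $F_1$ that is independent of the sample. Let $j(u)$ minimize $|F^*(t_j)-u|$ over $r\le j<q$. Write $[z]$ for the projection of $z$ onto $[-\rho h,\rho h]$, where $\rho=2r/\kappa$. Our estimator is
$$\hat c(u,v)=\hat Q_{j(u),v}\big([u-F^*(t_{j(u)})]\big).\tag{5}$$
The polynomials estimate the local shape of $c$, and $F^*$ determines where each of them is placed.

## 3 Main results

The first lemma shows that the weights (1) imitate a neighbour that is about $J$ times closer than the nearest one.

**Lemma 1.** *We have $\int\varphi_J=\sum_lw_l=1$, $\int z\varphi_J(z)\,dz=3/(2J+1)$ and $1\le\omega\le9^J$.*

*Proof.* We use the identities $P_J=\sum_{i<J}L_i^{(1)}=\sum_{i<J}(J-i)L_i^{(0)}$ [16, Sect. 5.1]. The $L_i^{(0)}$ are orthonormal for the weight $e^{-z}$. The $L_i^{(1)}$ are orthogonal for $ze^{-z}$, with squared norms $i+1$. Therefore
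$$\int P_J^2e^{-z}dz=\frac{J(J+1)(2J+1)}6,\qquad\int zP_J^2e^{-z}dz=\frac{J(J+1)}2 .$$
Since $\binom{i+j}{i}\le2^{i+j}$, we also get $\omega\le\{\sum_i\binom{J+1}{i+2}2^i\}^2\le9^J$. ∎

**Theorem 1.** *Let $0<s<1/2$. The estimator $\hat F$ of Sect. 2.3 satisfies*
$$\sup_{\mathcal P_s}E\|\hat F-F_1\|_\infty^2\lesssim(n\log n)^{-2s}.$$
*Conversely, every estimator of the single value $F_1(1/2)$ has maximal mean squared error $\gtrsim(n\log n)^{-2s}$ over $\mathcal P_s$.*

The next theorem separates the error due to the margin from the usual error.

**Theorem 2.** *For every $s>0$ and every law in $\mathcal P_s$, the estimator (5) satisfies*
$$\sup_{(u,v)\in[0,1]^2}E\{\hat c(u,v)-c(u,v)\}^2\lesssim n^{-s/(s+1)}+E\|F^*-F_1\|_\infty^{2\sigma}.$$

Our main result says that the combination of these two bounds cannot be improved.

**Theorem 3.** *For every $s>0$,*
$$\mathcal R_n\asymp n^{-s/(s+1)}+(n\log n)^{-2s^2}.$$
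*In particular, $\mathcal R_n\asymp n^{-s/(s+1)}$ if and only if $s\ge s_0=(\sqrt3-1)/2$.*

The last theorem identifies the source of the loss.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

*(i) For every $s>0$, the minimax MISE is of order $n^{-s/(s+1)}$ in each of the following cases: $F_1$ is known; $\bar G$ is known; $C_1$ is independent of $(T_1,T_2)$.*

*(ii) Let $s<s_0$, and suppose that $T_2$ is known to be uniform on $[0,1]$. For every $\varepsilon>0$, the minimax MISE is still at least a positive constant, depending also on $\varepsilon$, times $n^{-2s^2-\varepsilon}$.*

**Remark 1.** For noninteger $s$, Assumption 2 involves the Besov space $B^s_{\infty,\infty}$. The lower bounds therefore extend to balls of the larger spaces $B^s_{p,\infty}$ used in [9]. The upper bounds are proved for Hölder balls only.

**Remark 2.** The lower bounds do not rely on an irregular margin $F_1$ or on atoms of $C_1$ during follow-up. In the construction, $T_1$ has a Lipschitz density, and each individual is either never censored or has a uniformly distributed censoring time.

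## 4 Numerical illustration

Table 1 gives the exponent of $1/n$ in the minimax MISE, ignoring logarithms. The values are computed from Theorems 3 and 4; no simulations are reported.

**Table 1** Minimax exponents under Assumptions 1 and 2

| $s$ | 0.1 | 0.2 | 0.3 | $s_0$ | 0.5 | 1 | 2 |
|---|---|---|---|---|---|---|---|
| $F_1$ known | 0.091 | 0.167 | 0.231 | 0.268 | 0.333 | 0.500 | 0.667 |
| $F_1$ unknown | 0.020 | 0.080 | 0.180 | 0.268 | 0.333 | 0.500 | 0.667 |

The ratio of the two exponents is $2s(s+1)$ for $s<s_0$, and it tends to zero with $s$.

## 5 Conclusions

Under Assumptions 1 and 2 we have found the exact minimax rate for a copula density when censoring depends arbitrarily on the observed variable. Unknown margins are harmless precisely when $s\ge s_0$. Below this threshold, the dominant error comes from locating the features of the copula along the censored axis.

Our estimators use sample splitting and depend on $(s,M,b,\kappa)$. We have not treated adaptation to $s$, unbounded copula densities, or the exact subpolynomial factor when $F_2$ is known.

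## Appendix: Proofs

The estimators use only comparisons between observations. Almost surely these comparisons are preserved when $F_1$ is applied to $T_1$ and $C_1$, and $F_2$ to $T_2$. In Sects. A.1–A.3 we may therefore assume that both margins are uniform. Since $\hat F$ and $\hat c$ are bounded, we may discard events of probability $O(n^{-2})$. In particular, we treat part III as an exact Poisson sample.

Write $x=1-u$ and
$$S(u\mid v)=\int_u^1c(y,v)\,dy,\qquad\Lambda=-\log S,\qquad\lambda=c/S,\qquad H=\bar GS .$$
Then $bx\le S\le Lx$ and $H\ge\kappa bx$. Moreover, $S(u\mid v)/x=\int_0^1c(u+xt,v)\,dt$. It follows that
$$v\mapsto x\lambda(u\mid v)\ \text{ and }\ v\mapsto\Lambda(u\mid v)+\log x\ \text{ have $s$-Hölder norms}\lesssim1,\tag{6}$$
uniformly in $u<1$.

### A.1 The stratum estimators

Let $z_k$ be the right endpoint of $B_k$. For both choices of $m$, the Chernoff and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities give, with probability $1-O(n^{-2})$,
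$$\frac1{2K}\le|B_k|\le\frac2K,\qquad|z_k-k/K|\lesssim\sqrt{\log n/n}\qquad\text{for all }k.\tag{7}$$
Condition on boundaries that satisfy (7). The anchors in $B_k$ are then independent and uniform on $B_k$, and different strata are independent. Put $\Lambda_k(u)=m^{-1}\sum_{a\in\mathcal A_k}\Lambda(u\mid a)$.

**Lemma 2.** *We have $\hat\Lambda_k(u)-\Lambda_k(u)=Z_k(u)+\int_0^uR_k(y)\,dy$, where $Z_k$ is a centred martingale. For $u'\le u<1$,*
$$E\{Z_k(u)-Z_k(u')\}^2\lesssim\frac{\omega^2}m\int_{u'}^u\frac{dy}{(1-y)^2},\tag{8}$$
$$\|R_k(u)\|_2\lesssim\frac\omega x\Big(K^{-\sigma}+\frac J{mx}\Big),\tag{9}$$
$$|ER_k(u)|\lesssim\frac1x\Big((nJx)^{-\sigma}+\frac1{mx}\Big).\tag{10}$$

*Proof.* The values of $T_2$ in $B_k$ of the individuals at risk at time $u$ form a Poisson process $\Pi_u$. Its intensity is $\nu H(u\mid v)\gtrsim nx$, and it is independent of the anchors. List its points as $v_1<v_2<\cdots$. Let $g_i$ be the number of anchors between $v_i$ and the preceding point, or the left endpoint of $B_k$ if $i=1$. In (2), a death at time $u$ of the individual at $v_i$ receives the predictable weight
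$$W_i=m^{-1}\sum_{l<i}w_lg_{i-l}.$$
By Assumption 1, this death has intensity $\lambda(u\mid v_i)$. The counting process decomposition [7] gives the stated representation, with
$$R_k(u)=\sum_iW_i\lambda(u\mid v_i)-\frac1m\sum_{a\in\mathcal A_k}\lambda(u\mid a),\qquad\frac{d\langle Z_k\rangle}{du}=\sum_iW_i^2\lambda(u\mid v_i).$$

By Young's inequality, $\sum W_i^2\le\omega^2m^{-2}\sum g_i^2$. The last sum is at most the number of ordered pairs of anchors with no point of $\Pi_u$ between them. Its expectation is $\lesssim m+m^2/(nx|B_k|)\lesssim m/x$. Since $\lambda\lesssim1/x$, this proves (8).

Next, $R_k(u)$ is an average over anchors. By (6) and $\sum w_l=1$, an anchor with at least $2J-1$ points to its right contributes $O(\omega K^{-\sigma}/x)$. Any other anchor contributes $O(\omega/x)$. These other anchors lie in a terminal segment of $B_k$ whose length is stochastically smaller than $A\Gamma/(nx)$, where $\Gamma$ is a gamma variable of shape $2J-1$. Given $\Pi_u$, their number is binomial. Their proportion therefore has second moment
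$$\lesssim\frac{J^2}{(mx)^2}+\frac J{m^2x}\lesssim\frac{J^2}{(mx)^2},$$
which proves (9).

For (10), fix an anchor $a$ and put $\mu(v)=\nu\int_a^vH(u\mid v')\,dv'$, with inverse $v(\mu)$. On the $\mu$ scale, the $(l+1)$th point to the right of $a$ has density $e^{-\mu}\mu^l/l!$. By (1), the expected weighted sum of hazards for this anchor is
$$\int_0^{\mu(z_k)}\varphi_J(\mu)\,\lambda\big(u\mid v(\mu)\big)\,d\mu .$$
Here $v(\mu)-a\lesssim\mu/(nx)$. By (6), the integral differs from $\lambda(u\mid a)$ by at most
$$\frac Ax\Big\{(nx)^{-\sigma}\int_0^\infty\mu^\sigma\varphi_J(\mu)\,d\mu+\int_{\mu(z_k)}^\infty\varphi_J(\mu)\,d\mu\Big\}.$$
The first integral is $\lesssim J^{-\sigma}$ by Lemma 1 and Jensen's inequality. Since $\mu(z_k)\gtrsim nx(z_k-a)$, the average of the second over $a\in B_k$ is $\lesssim(nx|B_k|)^{-1}\int\mu\varphi_J\lesssim1/(mx)$. ∎

### A.2 Proof of the upper bound in Theorem 1

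We have $\kappa x\le P(Y\ge u)\le x$, and the uncensored values have a subdensity of at least $\kappa$. Also $\sqrt{\log n/n}=o(1/m)$. By the DKW inequality, part I has the following properties with probability $1-O(n^{-2})$:

- $\kappa x/2\le\hat x(u)\le2x$ for $x\ge1/m$;
- $\hat x(u)\le2/m$ for $x<1/m$;
- its uncensored values leave no gap in $[0,1]$ longer than $A\sqrt{\log n/n}$.

Condition on such a part I. For $x<1/m$, the cap in (3) gives $|\tilde F(u)-u|\lesssim1/m$.

Now fix $u$ with $x\ge1/m$, and condition also on boundaries satisfying (7). Put
$$D_k=\hat\Lambda_k(u)-\Lambda_k(u),\qquad\tau=\omega^2J^2(m^{-1}+K^{-2s}).$$
Our choices give $\omega J\lesssim n^{s\eta/2}$, $m^{-1}\le n^{-s-\eta}$ and $K\asymp n^{1/2+\eta}$. Hence $\tau\lesssim n^{-s-s\eta}$. Integrating the bounds of Lemma 2, and using the boundedness of $x\log^2x$, yields
$$x|ED_k|\lesssim(nJ)^{-s}+m^{-1},\qquad xED_k^2\lesssim\tau.\tag{11}$$

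Let $S_k=e^{-\Lambda_k(u)}$, so that $S_k\le Lx$. The cap in (3) lies between $3Lx$ and $Ax$, and it is inactive when $|D_k|\le1$. Treating $|D_k|\le1$ and $|D_k|>1$ separately gives
$$|\xi_k-S_k|\lesssim x|D_k|,\qquad|\xi_k-S_k+S_kD_k|\lesssim xD_k^2 .$$
By (6), $S_k$ is within $AxK^{-s}$ of the nonrandom number $S(u\mid z_k)$. Thus
$$|E(S_kD_k)|\lesssim x|ED_k|+xK^{-s}\|D_k\|_2\lesssim(nJ)^{-s}+\tau .$$

Let $\bar S_k=m^{-1}\sum_{a\in\mathcal A_k}S(u\mid a)$. The numbers $\Lambda(u\mid a)-\Lambda_k(u)$ are $O(K^{-s})$ and sum to zero. Hence $|\bar S_k-S_k|\lesssim K^{-2s}$. The variables $\xi_k-\bar S_k$ are therefore independent and bounded, with means $O((nJ)^{-s}+\tau)$ and second moments $O(\tau)$. By Bernstein's inequality, with probability $1-O(n^{-3})$,
$$\Big|\frac1K\sum_k(\xi_k-\bar S_k)\Big|\lesssim(nJ)^{-s}+\tau+\sqrt{\frac{\tau\log n}K}+\frac{\log n}K\lesssim(n\log n)^{-s}.$$

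Now remove the conditioning on the boundaries. The average $K^{-1}\sum\bar S_k$ is within $O(1/m)$ of the mean of $S(u\mid T_{2i})$ over all $K(m+1)-1$ values taken from part II. By Hoeffding's inequality, this mean is within $A\sqrt{\log n/n}$ of $x$ with probability $1-O(n^{-3})$.

A union bound over the uncensored values of part I shows that $|\tilde F(u)-u|\lesssim(n\log n)^{-s}$ at all of them, with probability $1-O(n^{-2})$. Passing to the running maximum $\hat F$ adds at most the largest gap. ∎

### A.3 Proof of Theorem 2

Write $u_j=F_1(t_j)$, with $u_0=0$ and $u_q=1$. Given $\delta=1$, the density of $Y$ lies in $[\kappa,1/\kappa]$. By the DKW inequality we may condition on nodes such that
$$p_j:=u_j-u_{j-1}\in[\kappa h/2,\,2h/\kappa],\qquad1\le j\le q .$$
Condition also on $F^*$ and on boundaries satisfying (7). Put $p_j(v)=\int_{u_{j-1}}^{u_j}c(y,v)\,dy$. Note that
$$n^{-1/2}\asymp h^{s+1},\qquad(\log n/n)^{\sigma/2}\log n\lesssim h^s .$$

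*Step 1: the cell probabilities.* Fix $v$ and decompose $D(u)=\hat\Lambda(u\mid v)-\Lambda(u\mid v)$ as
$$D(u)=\sum_k\gamma_kZ_k(u)+\int_0^uR(y)\,dy+\Big\{\sum_k\gamma_k\Lambda(u\mid k/K)-\Lambda(u\mid v)\Big\},$$
where
$$R(y)=\sum_k\gamma_k\Big[R_k(y)+\frac1m\sum_{a\in\mathcal A_k}\{\lambda(y\mid a)-\lambda(y\mid k/K)\}\Big].$$
By (8) and independence, the increment of the first term over $[u',u]$ has variance $\lesssim(nh)^{-1}\int_{u'}^u(1-y)^{-2}dy$. By (6), (7) and (9),
$$\|R(u)\|_2\lesssim\frac1x\Big\{(\log n/n)^{\sigma/2}+\frac1{\sqrt n\,x}\Big\}.$$
By (6) and polynomial reproduction, the third term is $O(h^s)$ and its derivative in $u$ is $O(h^s/x)$. Since $1-u_j\gtrsim h$ for $j<q$, these bounds give
$$\|D(u_j)\|_2\lesssim h^s,\qquad\|D(u_j)-D(u_{j-1})\|_2\lesssim\frac{h^{s+1}}{1-u_j}.\tag{12}$$

The quantity (4) equals
$$p_j(v)e^{-D(u_{j-1})}+S(u_j\mid v)\{e^{-D(u_{j-1})}-e^{-D(u_j)}\}.$$
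On the event that $|D(u_{j-1})|$ and $|D(u_j)|$ are at most one, (12) bounds its $L^2$ distance from $p_j(v)$ by $Ah^{s+1}$. The projection does not increase this distance. The complementary event has probability $O(h^{2s})$, and on it the projection keeps the error below $Ah$. Applying Minkowski's inequality for the integral over $v$, we obtain
$$\|\hat p_j(v)-p_j(v)\|_2+\|\hat p_j-p_j\|_2\lesssim h^{s+1}.\tag{13}$$

*Step 2: the polynomials.* Let $Q_{j,v}$ be defined like $\hat Q_{j,v}$ from the true quantities. It is the derivative of a Lagrange interpolant. Hence the coefficients of $z\mapsto Q_{j,v}(hz)$ are smooth functions of the $2r$ numbers $p_i/h$ and $p_i(v)/h$. These numbers and their estimates lie in $[b\kappa/2,\,2L/\kappa]$. So $\hat c$ is bounded, and (13) gives
$$\Big\|\sup_{|z|\le\rho h}|\hat Q_{j,v}(z)-Q_{j,v}(z)|\Big\|_2\lesssim h^s.\tag{14}$$
The construction is linear in the $p_i(v)$ and reproduces polynomials of degree less than $r$. Comparison with the Taylor polynomial of $c(u_j+\cdot\,,v)$ therefore gives
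$$|Q_{j,v}(z)-c(u_j+z,v)|\lesssim h^s\qquad\text{for }|z|\le\rho h,\ u_j+z\in[0,1].\tag{15}$$
If $s>1$, the same comparison gives $|Q_{j,v}'|\lesssim1$ on $[-\rho h,\rho h]$. If $s\le1$, then $Q_{j,v}$ is constant.

*Step 3: the placement.* Let $\Delta=\|F^*-F_1\|_\infty\le1$ and $j=j(u)$, which is nonrandom under our conditioning. Some node with index in $\{r,\dots,q-1\}$ is within $\rho h$ of $u$. Hence $|u_j-u|\le\rho h+2\Delta$.

Put $z=[u-F^*(t_j)]$ and $z'=[u-u_j]$. Then $|z-z'|\le\Delta$. The point $u_j+z'$ lies between $u_j$ and $u$, at distance at most $2\Delta$ from $u$. By (15),
$$|Q_{j,v}(z)-c(u,v)|\le|Q_{j,v}(z)-Q_{j,v}(z')|+Ah^s+|c(u_j+z',v)-c(u,v)|\lesssim h^s+\Delta^\sigma .$$
Together with (14) and $h^{2s}\asymp n^{-s/(s+1)}$, this proves the theorem. ∎

### A.4 The lower bounds

The notation of this subsection is local.

*The complete-data bound.* Take uniform margins, no censoring, and
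$$c(u,v)=1+\alpha h^s\sum_{0\le i,j<q}\pm\,\phi(u/h-i)\,\phi(v/h-j).$$
Here $\phi\ne0$ is smooth, supported in $(0,1)$, and has integral zero. For small $\alpha$ these functions are copula densities satisfying Assumption 2. Changing one sign gives a Kullback–Leibler divergence $O(n\alpha^2h^{2s+2})=O(\alpha^2)$. Assouad's lemma [17] gives the lower bound $h^{2s}\asymp n^{-s/(s+1)}$.

For the remaining bounds, let $s<1/2$.

**Lemma 3.** *For each integer $D\ge1$ there is a random pair $(X,\epsilon)$ with values in $[1,17D^2]\times\{-1,1\}$ such that $EX\le2$, $E\epsilon\ge1/6$, and $E(\epsilon X^i)=0$ for $1\le i\le D$.*

*Proof.* Let $P$ be the best uniform approximation of $1/x$ on $[1,17D^2]$ by polynomials of degree less than $D$, and let $d$ be its error. Markov's inequality for polynomials gives $|P'|\le(1+d)/8$. Thus
$$1/2-2d\le P(1)-P(2)\le(1+d)/8,$$
and so $d\ge1/6$. By the Hahn–Banach theorem, there is a signed measure $\mu$ of total variation one that annihilates these polynomials and satisfies $\int x^{-1}d\mu=d$. Let the positive and negative parts of $x^{-1}\mu$ be the laws of $X$ on $\{\epsilon=1\}$ and $\{\epsilon=-1\}$. Put the remaining mass at $X=1$, divided equally between the two signs. ∎

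*Step 1: a family of laws.* Fix a Lipschitz function $\psi$ on $[0,1]$ that vanishes on $[0,1/8]\cup[1/4,3/4]$ and satisfies
$$|\psi|\le1,\qquad\int_0^1\psi=0,\qquad\Psi=\int_0^{1/4}\psi>0 .$$
Let $a$ and $\ell$ be small, with $1/\ell$ an integer, and let $N=\lfloor1/a\rfloor$. For $1\le k\le N$, take $p_k\ge a$, $g_k\in[\kappa,1]$ and $\epsilon_k=\pm1$. For $t\in[0,1]$ define
$$f(t,z)=\begin{cases}1+\alpha\ell^s\sin(2\pi t/\ell)\sin(2\pi z),&0\le z\le1,\\ p_k\{1+\alpha a^s\epsilon_k\psi(t)\sin\pi(z-k)\},&k<z\le k+1.\end{cases}$$
The total mass is $\Sigma=1+\sum p_k$. Let $(T_1,T_2)$ have density $f/\Sigma$.

If $T_2\le1$, put $C_1=2$. If $T_2$ lies in the *cell* $(k,k+1]$, let $C_1=2$ with probability $g_k$, and let $C_1$ be uniform on $[0,1/8]$ otherwise. This is done independently of $T_1$, so Assumption 1 holds.

Given $F_2(T_2)=v$, the density of $T_1$ is
$$f^*(t,v)=1+\alpha\ell^s\sin(2\pi t/\ell)\chi(v)+\alpha a^s\psi(t)\beta(v).$$
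Here $\chi(v)=\sin(2\pi\Sigma v)I(v\le1/\Sigma)$, while $|\beta|\le1$ and $\beta$ has Lipschitz constant at most $\pi\Sigma/a$. The marginal density of $T_1$ is
$$f_1(t)=1+\alpha a^s\bar\beta\psi(t),\qquad\bar\beta=\frac2{\pi\Sigma}\sum_kp_k\epsilon_k,$$
and $c(u,v)=f^*(t,v)/f_1(t)$ at $t=F_1^{-1}(u)$.

Put $\theta=(1-\kappa)/\kappa$ and $\Sigma_*=4+\theta$, and suppose that $\Sigma\le\Sigma_*$. A function bounded by $d^s$, with Lipschitz constant $O(d^{s-1})$ and $d\le1$, has $s$-Hölder norm $O(1)$. Using $d=\ell$ and $d=a$ gives $\|f^*-1\|_s\lesssim\alpha$. For $\alpha\le1/2$, the functions $F_1^{-1}$ and $1/f_1$ have bounded Lipschitz constants. Hence $\|c-1\|_s\lesssim\alpha$, and Assumption 2 holds for a small fixed $\alpha$.

Put $\zeta=\alpha a^s\Psi\bar\beta$. On $[1/4,3/4]$ we have $F_1(t)=t+\zeta$. For small $a$ it follows that
$$c(u,v)=1+\alpha\ell^s\sin\{2\pi(u-\zeta)/\ell\}\chi(v),\qquad1/3\le u\le2/3.\tag{16}$$
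Thus the cells shift the phase of an oscillation located in another part of the square.

*Step 2: two priors.* Take
$$D=\lceil\log n\rceil,\qquad a=1/(68e^3nD),$$
and let $(X,\epsilon)$ be as in Lemma 3. Put $p=a(X+\theta)$ and $g=X/(X+\theta)$, so that $g\ge\kappa$. Under the prior $\pm$, let the triples $(p_k,g_k,\epsilon_k)$ be independent copies of $(p,g,\pm\epsilon)$.

We have $E(p\epsilon)=a\theta E\epsilon\asymp a$, $Ep\le a(2+\theta)$ and $NEp^2\to0$. By Chebyshev's inequality, $P(\Sigma\le\Sigma_*)\to1$ and $\zeta/\zeta_0\to\pm1$ in probability, where
$$\zeta_0=\alpha a^s\Psi\,\frac{2NE(p\epsilon)}{\pi(1+NEp)}\asymp a^s .$$
Choose $1/\ell=\lceil1/(4\zeta_0)\rceil$. Then $\zeta/\ell\to\pm1/4$ in probability. Define
$$\Theta(c)=\int_{1/3}^{2/3}\int_0^{1/(2\Sigma_*)}\{c(u,v)-1\}\cos(2\pi u/\ell)\,dv\,du .$$
By (16),
$$\Theta(c)=\alpha\ell^s\Big\{-\frac16\sin(2\pi\zeta/\ell)+O(\ell)\Big\}\int_0^{1/(2\Sigma_*)}\sin(2\pi\Sigma v)\,dv .$$
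The last integral is bounded away from zero for $1\le\Sigma\le\Sigma_*$. So under the prior $\pm$, with probability tending to one, the law belongs to $\mathcal P_s$ and
$$\mp\Theta(c)\gtrsim a^{s^2},\qquad\pm\{F_1(1/2)-1/2\}\gtrsim a^s.\tag{17}$$

*Step 3: the priors cannot be distinguished.* Observe a Poisson number of individuals with mean $2n\Sigma$, and reveal for each whether $C_1=2$. Different cells are then independent under each prior. The data with $T_2\le1$ have a fixed law.

In a cell, the individuals with $C_1\ne2$ have mean number $2np(1-g)=2na\theta$. Their observations also have a fixed law, because $\psi$ vanishes on $[0,1/8]$ and has integral zero.

The individuals with $C_1=2$ have mean number $\mu=2naX$. Given that there are $l$ of them, their joint density has the form $A_l+\epsilon_kB_l$, since $\epsilon_k^2=1$. Here $A_l\pm B_l$ are fixed probability densities, so $\int|B_l|\le1$, and $B_0=0$. The total variation distance between the two mixtures in one cell is therefore at most
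$$\sum_{l\ge1}\frac{|E(\epsilon e^{-\mu}\mu^l)|}{l!}\le\sum_{i>D}\frac{(68naD^2)^i}{i!}\le\sum_{i>D}e^{-2i}\le n^{-2}.$$
The first inequality follows by expanding $e^{-\mu}$ and applying Lemma 3. Summing over $N\lesssim n\log n$ cells, the total distance tends to zero.

With probability tending to one there are at least $n$ individuals. Given the parameters, the first $n$ form an ordinary sample. Apply any estimator $\hat c$ to them, and test between the priors by the sign of $\Theta(\hat c)$. The two error probabilities sum to at least $1-o(1)$. Since $|\Theta(\hat c)-\Theta(c)|\le\|\hat c-c\|_2$, (17) gives
$$\mathcal R_n\gtrsim a^{2s^2}\asymp(n\log n)^{-2s^2}.\tag{18}$$
The second inequality in (17) gives the lower bound of Theorem 1 in the same way. ∎

### A.5 Proof of Theorem 3

For the upper bound, compute $F^*=\hat F$ from one half of the data and the estimator (5) from the other half. If $s<1/2$, Theorems 1 and 2 and Jensen's inequality give the result.

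If $s\ge1/2$, put $s'=\max(s,1)/(2s+2)$, which is less than $1/2$. Assumption 2 holds with $s'$ in place of $s$ and a larger radius. Theorem 1 with exponent $s'$ gives
$$E\|F^*-F_1\|_\infty^{2\sigma}\lesssim n^{-2\sigma s'}=n^{-s/(s+1)},$$
and Theorem 2 applies.

The lower bound follows from the complete-data bound and (18). For $s\ge1/2$ the second term of the rate is negligible, so (18) is not needed. Finally, $2s^2\ge s/(s+1)$ is equivalent to $2s(s+1)\ge1$, that is, to $s\ge s_0$. ∎

### A.6 Proof of Theorem 4

(i) The complete-data lower bound applies in all three cases. By Theorem 2, it suffices to construct $F^*$ from half of the data with $E\|F^*-F_1\|_\infty^2\lesssim1/n$. If $F_1$ is known, take $F^*=F_1$.

If $\bar G$ is known, take the sample mean of $\delta I(Y\le t)/\bar G(Y\mid T_2)$, truncated at one. Before truncation it is unbiased for $F_1(t)$. The summands are nondecreasing in $t$ and bounded by $1/\kappa$, so the usual maximal inequality for empirical processes gives the bound.

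If $C_1$ is independent of $(T_1,T_2)$, take the Kaplan–Meier estimator. By [6], for a sample of size $n$, a universal constant $A$ and all $z>0$,
$$P\Big(\sqrt n\,\sup_tP(C_1>t)\,|F^*(t)-F_1(t)|>z\Big)\le2.5\,e^{-2z^2+Az}.$$
Together with Assumption 1, this gives the bound.

(ii) Fix $\eta>0$ and an integer $D>1/\eta$. Use the family of Sect. A.4 with $p_k=a=n^{-1-\eta}$ for all $k$. Then $F_2$ is a fixed known function, so we may transform $T_2$ to be uniform.

Choose $D+1$ distinct points in $[\kappa,1]$. Lagrange extrapolation gives a signed measure on them that sends every polynomial $P$ of degree at most $D$ to $P(0)$. Normalizing it by its total variation gives a pair $(g,\epsilon)$ with $E\epsilon>0$ and $E(\epsilon g^i)=0$ for $1\le i\le D$. Define the priors from $(a,g,\pm\epsilon)$. Step 2 applies unchanged, with constants that depend on $\eta$.

The number of individuals in a cell is now Poisson with mean $2na$. Suppose that $l$ of them have $C_1=2$ and $l'$ do not. The difference between the two mixture densities is proportional to $B_lE\{\epsilon g^l(1-g)^{l'}\}$, which vanishes when $l+l'\le D$. The total variation distance over all cells is therefore at most $N(2na)^{D+1}$, which tends to zero.

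As in Step 3, the minimax MISE is at least a constant times $a^{2s^2}=n^{-2s^2(1+\eta)}$. Taking $\eta$ small completes the proof. ∎
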